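# Row Normalization Becomes Orthogonalization: How RMNP Diagonalizes Its Own Preconditioner

Claude

*Autonomous unpublished manuscript*

## Abstract

RMNP replaces the orthogonalization in Muon by row-wise $\ell_2$ normalization. Its authors argue from experiments that the two operations are asymptotically equivalent on Transformers, and they attribute this to a block-diagonal Hessian. We prove the equivalence in a high-dimensional teacher–student setting that includes multi-head softmax attention, and show that its cause there is the optimizer itself. Gradient noise moves a network trained by RMNP along its symmetries, such as the change of basis inside an attention head, until the momentum Gram matrix is diagonal. From almost every starting minimizer, the realized RMNP update then converges to the realized Muon update. The two optimizers reach the same weights up to a rotation, and the same excess loss. Normalized momentum, which has the same cost as RMNP, can remain worse by a factor approaching the square root of the head dimension. High dimension alone does not give the equivalence: along Muon's own trajectory, the two updates generically stay apart.

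## 1 Introduction

Muon [2] and RMNP [1] train a matrix $W\in\mathbb R^{m\times n}$ from minibatch gradients $G_t$ by

$$V_t=\beta V_{t-1}+(1-\beta)G_t,\qquad W_{t+1}=W_t-\eta D_t,\qquad V_{-1}=0. \tag{1}$$

They differ only in the direction:

$$\text{Muon: } D_t=\operatorname{polar}(V_t)=(V_tV_t^\top)^{-1/2}V_t,\qquad \text{RMNP: } D_t=\operatorname{RN}(V_t)=\operatorname{diag}(V_tV_t^\top)^{-1/2}V_t .$$

The second costs $O(mn)$ operations and ignores all correlations between rows. Yet Deng et al. [1] find that it pretrains language models about as well as the first. They propose that $V_tV_t^\top$ is nearly diagonal, because the Hessian of a Transformer is dominated by its row blocks.

This explanation faces an obstacle. The query and key rows of an attention head can be rotated together without changing the function that the network computes. Such a rotation conjugates $V_tV_t^\top$, so the architecture cannot favor the basis in which that matrix is diagonal. If the Gram matrix is anisotropic and diagonal, something else has chosen the basis.

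In this paper we show that RMNP chooses it. Near the minimizers, each optimizer in Table 1 drifts down a potential $\Phi$ that depends on an $m\times m$ curvature matrix $H$. The potential of RMNP depends on the basis, and all of its stable critical points are eigenbases. Training therefore performs an eigendecomposition and stores the result in the weights.

| Optimizer | Potential $\Phi$ | Limit of $\Phi$ | Cost per step |
|---|---|---|---|
| Normalized momentum | $\sum_b(d_b\operatorname{tr}H_b)^{1/2}$ | $\sum_b(d_b\sum_{i\in b}\lambda_i)^{1/2}$ | $O(mn)$ |
| Muon | $\sum_b\operatorname{tr}H_b^{1/2}$ | $\sum_i\lambda_i^{1/2}$ | $O(n\sum_bd_b^2)$ |
| RMNP | $\sum_iH_{ii}^{1/2}$ | $\sum_i\lambda_i^{1/2}$ | $O(mn)$ |

*Table 1. The excess loss is proportional to $\Phi$. The index $b$ runs over blocks of $d_b$ rows, such as the query matrix of one head. The $\lambda_i$ are basis-independent curvatures defined in Section 4.2.*

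Our contributions are as follows.

- **Long-time dynamics.** We derive the potentials in Table 1 for algorithm (1), with momentum, true minibatch gradients and instantaneous normalization, for a general smooth network (Theorem 4.5).
- **Asymptotic equivalence.** RMNP diagonalizes its Gram matrix, so its update converges to Muon's (Theorem 4.6). The limiting weights and losses also agree, whereas Muon itself produces no diagonalization (Theorem 4.7).
- **Softmax attention.** We verify the structural hypotheses for multi-head softmax attention (Theorem 4.8).

## 2 Related Work

**Row normalization and Hessian structure.** Row-block structure in neural network Hessians is documented and analyzed in [3, 4], and it motivates RMNP and Nora [5]. The closest theoretical study is [6]. It proves that $\mathbb E[GG^\top]$ becomes diagonally dominant in four models at Gaussian initialization. MuonEq [7] shows that normalization is the leading term of orthogonalization when the normalized Gram matrix is already close to the identity. Kim et al. [8] give classification problems on which row normalization and Muon generalize differently.

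**Implicit regularization by noise.** With label noise, SGD descends the trace of the Hessian along a manifold of minimizers [9, 10]. Li, Wen and Lyu [11] show that Adam, with a slowly updated second moment, reduces $\operatorname{tr}(\operatorname{diag}(\nabla^2L)^{1/2})$. The RMNP potential is the row-wise analogue of theirs. Ziyin et al. [12] show that SGD noise balances parameters along symmetry directions.

**Symmetry and the choice of basis.** Elhage et al. [13] observe privileged bases in Transformers and suggest Adam as the cause. SOAP [14] computes an eigenbasis explicitly, and teleportation [15] moves along symmetries deliberately. A diagonal noise covariance is known to select principal axes in variational autoencoders [16]. Gradient flows designed to diagonalize or balance matrices are classical [17, 18]. We find that RMNP runs such a flow implicitly.

**High-dimensional limits.** Our first step uses the method of summary statistics [19, 20], in a model close to the sequence multi-index models of [21]. Paquette et al. [22] derive high-dimensional dynamics for Muon on matrix least squares.

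## 3 Method

### 3.1 Three Preconditioners

Partition the rows of $W$ into blocks $b$ of sizes $d_b$. We write $V_b$ for a block of rows, and $J_b$ for a diagonal block of a symmetric $m\times m$ matrix $J$. We study (1) with

$$D_t=\mathcal P(V_tV_t^\top)^{-1/2}V_t,$$

where $\mathcal P(J)$ is block diagonal and its block $b$ is

- $\operatorname{diag}(J_b)$ for RMNP;
- $J_b$ for Muon, applied to each block with exact orthogonalization;
- $(\operatorname{tr}J_b/d_b)I$ for normalized momentum.

In all three cases, block $b$ of $D_t$ has Frobenius norm $\sqrt{d_b}$. Each $\mathcal P$ is an orthogonal projection for the trace inner product. It preserves the semidefinite order and fixes $I$, and its range is closed under matrix functions.

### 3.2 Analysis of the Gap Between the Updates

If $J$ is a positive multiple of $VV^\top\succ0$, then

$$\|\operatorname{RN}(V)-\operatorname{polar}(V)\|_F^2=\operatorname{gap}(J):=2\sum_i\Big(1-\frac{(J^{1/2})_{ii}}{\sqrt{J_{ii}}}\Big). \tag{2}$$

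Moreover,

$$J_{ii}=(J^{1/2})_{ii}^2+\sum_{j\ne i}(J^{1/2})_{ij}^2, \tag{3}$$

so the gap vanishes exactly when $J$ is diagonal.

The diagnostic in [1] is the ratio $r_i$ of $J_{ii}$ to the mean absolute off-diagonal entry in row $i$. A large ratio does not imply a small gap. For example, let $J$ be a $d\times d$ matrix with $q$ equal all-ones diagonal blocks, plus a vanishing multiple of $I$. Then $r_i\ge q$, while $\operatorname{gap}(J)\to2d(1-\sqrt{q/d})$. For $1\ll q\ll d$ the ratios diverge and the two updates are nearly orthogonal. We therefore work with (2) directly.

### 3.3 The Mechanism

The weights on irrelevant input directions fluctuate around zero. Under RMNP, row $i$ fluctuates with variance proportional to $H_{ii}^{-1/2}$, and different rows are uncorrelated to leading order. The network can reduce the resulting loss by rotating its most sensitive directions onto its quietest rows. Those rows then receive larger gradients, which makes them quieter still. We show that this feedback has no stable resting point other than an eigenbasis.

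## 4 Asymptotic Equivalence

### 4.1 Notation

A sample consists of $s$ tokens $X\in\mathbb R^{n\times s}$ and a label $y$. The loss is $\ell(Z,\theta,y)$ with $Z=WX$, where $\theta\in\mathbb R^p$ holds the remaining parameters. The tokens are

$$X=U^\top\Xi+\Sigma^{1/2}N,\qquad \Sigma=\sum_j\nu_j\Pi_j .$$

Here $U\in\mathbb R^{k\times n}$ has orthonormal rows. The features $\Xi\in\mathbb R^{k\times s}$ and the label have an arbitrary fixed joint law, and $N$ is an independent standard Gaussian matrix.

The finitely many orthogonal projections $\Pi_j$ sum to $I-U^\top U$ and have ranks $\pi_jn+O(1)$. The constants $\pi_j,\nu_j$ are positive and normalized by $\sum_j\pi_j\nu_j=1$. We let $n\to\infty$ with $m,k,s,p$ fixed.

The law of $(Z,\Xi,y)$ depends on $W$ only through $M=WU^\top$ and $\Omega_j=W\Pi_jW^\top$. Put $u=(M,\theta)$ and $x=(u,(\Omega_j)_j)$. With $\delta=\nabla_Z\ell$ and $z_a$ the columns of $Z$, define

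$$L(x)=\mathbb E\,\ell,\qquad C(x)=\mathbb E\,\delta\delta^\top,\qquad H(x)=\sum_a\mathbb E\,\nabla^2_{z_a}\ell,\qquad S(x)=\mathcal P(C(x))^{-1/2}.$$

We abbreviate $H(u,0)$ to $H(u)$, and likewise for $L$, $C$ and $S$. At $W=MU$, the Hessian in $W$ restricted to the $n-k$ irrelevant input directions is $H(u)\otimes\Sigma$. That part of the Hessian is row-block diagonal exactly when $H(u)$ is diagonal.

Each step uses $B$ fresh samples, where $n^c\le B\le n^{1-c}$ for some fixed $c>0$. Fix $\beta\in[0,1)$ and put $\kappa=(1-\beta)/(1+\beta)$. The matrix $W$ follows (1), and $\theta$ follows minibatch SGD with step $h$, where

$$\eta=\gamma\sqrt{\kappa B/n},\qquad h=\gamma B/n .$$

Thus $\gamma>0$ is the rescaled learning rate. Lemma A.2 shows that, in the time variable $ht$, the state follows

$$\dot M=-S\nabla_ML,\qquad \dot\theta=-\nabla_\theta L,\qquad \dot\Omega_j=\nu_j\big(-SH\Omega_j-\Omega_jHS+\gamma\pi_jSCS\big). \tag{4}$$

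Our results concern the step $t(\tau)=\lfloor\kappa\tau/\eta^2\rfloor$, and we call $\tau$ the *slow time*. We write $A_t\rightsquigarrow a$ at slow time $\tau$ if

$$\lim_{\gamma\to0}\ \limsup_{n\to\infty}\ \Pr\big(\|A_{t(\tau)}-a\|>\epsilon\big)=0\quad\text{for every }\epsilon>0 .$$

### 4.2 Assumptions

**Assumption 4.1 (Regularity).** All moments of $(\Xi,y)$ are finite. The loss is smooth in $(Z,\theta)$. It and each of its derivatives grow at most polynomially in $(Z,y)$, locally uniformly in $\theta$.

**Assumption 4.2 (Well-specified minimizers).** There is an embedded smooth manifold $\mathcal M$ of points $u$ at which:

1. $L(u)=L^*$ and $\nabla_uL=0$;
2. $\nabla_u^2L$ is positive semidefinite with kernel $T_u\mathcal M$;
3. $C(u)=H(u)\succ0$.

The equality $C=H$ is Fisher's identity. It holds when $\ell$ is the negative log-likelihood of a correctly specified model.

**Assumption 4.3 (Training reaches the minimizers).** The initial state tends to a fixed $x_0$ as $n\to\infty$. The solution of (4) with $\gamma=0$ from $x_0$ keeps $C\succ0$ and converges to $(u_0,0)$, where $u_0\in\mathcal M$.

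Given the first two assumptions, this holds for every $x_0$ in a neighborhood of $\mathcal M\times\{0\}$, by Lemma A.3.

**Assumption 4.4 (Symmetry).** Every block is of one of two kinds.

- A *rotation block*, on which $O\in\mathrm O(d)$ acts by $Z_b\mapsto OZ_b$.
- A member of a *query–key pair*, on which $A\in\mathrm{GL}(d)$ acts by $(Z_Q,Z_K)\mapsto(A^{-\top}Z_Q,AZ_K)$.

Let $\mathcal G$ be the product of these groups and $\mathcal G_0$ its subgroup of orthogonal elements. There is a continuous representation $\rho$ of $\mathcal G$ on $\mathbb R^p$, orthogonal on $\mathcal G_0$, such that

$$\ell(gZ,\rho(g)\theta,y)=\ell(Z,\theta,y).$$

The action $gu=(gM,\rho(g)\theta)$ preserves $\mathcal M$.

The input embedding of a Transformer with gain-free RMSNorm is a rotation block, since the other weights can absorb a rotation of the residual stream [23]. We call the model *identifiable* if $\mathcal G$ acts freely and transitively on $\mathcal M$.

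The symmetry implies

$$H(gu)=g^{-\top}H(u)g^{-1}. \tag{5}$$

For a rotation block, let $(\lambda_i)_{i\in b}$ be the eigenvalues of $H_b$. For each block of a pair, let them be the square roots of the eigenvalues of $H_QH_K$. By (5), these numbers are constant on $\mathcal M$ in an identifiable model.

### 4.3 Main Results

On $\mathcal M$, define a potential and a Riemannian metric by

$$\Phi(u)=\operatorname{tr}\big(\mathcal P(H(u))^{1/2}\big),\qquad \langle v,w\rangle_u=\operatorname{tr}\big(v_M^\top S(u)^{-1}w_M\big)+v_\theta^\top w_\theta .$$

The *slow flow* is

$$\frac{du}{d\tau}=-\frac12\operatorname{grad}\Phi(u),\qquad u(0)=u_0 . \tag{6}$$

**Theorem 4.5 (Slow dynamics).** Let Assumptions 4.1–4.3 hold for one of the three optimizers. At every slow time $\tau>0$ up to which (6) exists,

$$(M_t,\theta_t)\rightsquigarrow u(\tau),\qquad \frac{B}{\kappa n}V_tV_t^\top\rightsquigarrow H(u(\tau)),\qquad \frac{L(x_t)-L^*}{\gamma}\rightsquigarrow\frac14\Phi(u(\tau)).$$

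*Remark (Time scale).* One unit of slow time is $\kappa/\eta^2$ steps. For $\eta=0.004$ and $\beta=0.95$, values that appear in the 10,000-step GPT-2 Small setup of [1], this is about 1,600 steps. Those experiments lie outside our assumptions, so the figure indicates only an order of magnitude.

Our main result identifies where the RMNP flow ends.

**Theorem 4.6 (RMNP becomes Muon).** Let Assumptions 4.1–4.4 hold and train with RMNP. There is a null set $\mathcal Z\subset\mathcal M$ such that the following holds for $u_0\notin\mathcal Z$.

**(a)** If the slow flow converges to a point $u_\infty\in\mathcal M$, then every $H_b(u_\infty)$ is diagonal. Consequently, for every block,

$$\|\operatorname{RN}(V_{t,b})-\operatorname{polar}(V_{t,b})\|_F^2\rightsquigarrow\operatorname{gap}\big(H_b(u(\tau))\big),\qquad \lim_{\tau\to\infty}\operatorname{gap}\big(H_b(u(\tau))\big)=0 .$$

**(b)** If the model is identifiable, the slow flow exists for all $\tau$ and converges. If in addition the $\lambda_i$ are distinct within each block, it converges exponentially fast.

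No diagonal dominance is assumed. The blocks $H_b(u_0)$ may be dense and arbitrarily ill-conditioned.

Theorem 4.6 compares two updates along one trajectory. The next theorem compares separate runs.

**Theorem 4.7 (Comparison of the optimizers).** Let Assumptions 4.1–4.4 hold for an identifiable model. The slow flows of all three optimizers converge. Start them at arbitrary points of $\mathcal M$, with RMNP outside $\mathcal Z$.

**(a)** The limits of RMNP and Muon differ by an element of $\mathcal G_0$. Both potentials tend to $\Phi^*=\sum_i\sqrt{\lambda_i}$, which is the global minimum of each. Hence the limiting excess losses agree to leading order in $\gamma$.

**(b)** The potential of normalized momentum tends to $\sum_b(d_b\sum_{i\in b}\lambda_i)^{1/2}$. This exceeds $\Phi^*$ unless the $\lambda_i$ are constant within every block.

**(c)** For almost every starting point, the Muon flow satisfies $\lim_{\tau\to\infty}\operatorname{gap}(H_b(u(\tau)))>0$ on every block whose $\lambda_i$ are not all equal.

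We now give a network to which these results apply. Let $s\ge3$, and let $W$ stack the matrices $Q_\alpha,K_\alpha\in\mathbb R^{d\times n}$ of finitely many heads. With $X_a$ the columns of $X$, set

$$f(WX,\theta)=\sum_\alpha\theta_\alpha\operatorname{softmax}\big((\langle Q_\alpha X_1,K_\alpha X_a\rangle)_{a=2}^s\big),\qquad \ell=\tfrac12\|f-y\|^2 .$$

The label is $f(M^*\Xi,\theta^*)$ plus independent standard Gaussian noise. The teacher $M^*$ has blocks $Q^*_\alpha,K^*_\alpha\in\mathbb R^{d\times k}$, and we put $T_\alpha=Q_\alpha^{*\top}K_\alpha^*$.

**Theorem 4.8 (Multi-head attention).** Suppose that $\Xi$ has full support and finite moments, and that all teacher blocks have rank $d<k$. Suppose also that all $\theta^*_\alpha\ne0$ and that $T_\alpha\ne\pm T_{\alpha'}$ for $\alpha\ne\alpha'$. Then Assumptions 4.1, 4.2 and 4.4 hold with $\mathcal M$ the orbit of the teacher, and the model is identifiable.

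If moreover $\Xi$ is standard Gaussian and the rows of different teacher heads are orthogonal, then $H$ is block diagonal on $\mathcal M$. In that case Theorem 4.6(a) also holds for every union of blocks, including the full query matrix.

*Remark (Size of the separation).* Take one head, standard Gaussian $\Xi$, $\theta^*=1$ and $T=\epsilon T_0$. As $\epsilon\to0$, the softmax Jacobian tends to a constant matrix. Hence $H_Q=K^*(c_sI+o(1))K^{*\top}$ and $H_K=Q^*(c_sI+o(1))Q^{*\top}$ for a constant $c_s>0$. The $\lambda_i$ are then asymptotically proportional to the nonzero singular values of $T_0$, which are arbitrary. So the ratio of the limits in Theorem 4.7(b) and (a) can be arbitrarily close to $\sqrt d$.

The proofs are in Appendix A.

### 4.4 Comparison with Related Work

The results of [6] concern initialization and average over the random weights, hence over the basis of each head. Ours concern the realized update of a single trained network.

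The measurements in [1] were taken along Muon runs. In our model the equivalence generically fails along those runs and holds along RMNP runs. This gives a testable prediction: the gap (2), measured head by head, should become smaller under RMNP than under Muon.

A potential built from square roots of diagonal curvatures is already present in [11]. The new point is its effect on a symmetry orbit. It has no spurious local minima there, and at its minima the diagonal preconditioner equals the matrix preconditioner.

## 5 Conclusion

When a network is free to choose the basis of a layer's outputs, row normalization can use that freedom to become orthogonalization. We proved this for query–key pairs and rotation blocks. In these layers, the diagonal structure that justifies RMNP is produced by RMNP.

The result is asymptotic. It assumes a fixed number of rows, batches smaller than the input dimension, a well-specified model, no weight decay, and that training reaches the minimizers. It does not cover large square matrices, or rows that feed an entrywise nonlinearity and so lack the symmetry.

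## Appendix A: Proofs

### A.1 Preliminaries

We use three standard results.

**Fact 1 (Reduction to an attracting manifold [24, 25]).** Let $F_0,F_1$ be smooth vector fields on an open set, and let $\mathcal N$ be an embedded manifold of zeros of $F_0$. Suppose that at each point of $\mathcal N$, the matrix $DF_0$ has $\operatorname{codim}\mathcal N$ eigenvalues with negative real part. Then all $F_0$-trajectories starting in some neighborhood of $\mathcal N$ converge to points of $\mathcal N$.

Let $\bar F$ be the projection of $F_1$ onto $T\mathcal N$ along the range of $DF_0$. Suppose that the $F_0$-trajectory from $x_0$ converges to $\bar x(0)\in\mathcal N$, and that the solution of $\bar x'=\bar F(\bar x)$ exists on $[0,\tau_1]$. Then for small $\gamma$, the solution $x^\gamma$ of $\dot x=F_0+\gamma F_1$ from $x_0$ exists on $[0,\tau_1/\gamma]$. As $\gamma\to0$, $x^\gamma(\tau/\gamma)\to\bar x(\tau)$ uniformly on compact subsets of $(0,\tau_1]$.

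**Fact 2 (Łojasiewicz [26]).** A precompact gradient trajectory of a real-analytic function on a real-analytic Riemannian manifold converges to a critical point.

**Fact 3 (Saddle avoidance [27, 28]).** For a smooth gradient flow, the points whose trajectories converge to a critical point with a negative Hessian eigenvalue form a null set. The critical points need not be isolated.

The columns of $W\Pi_jX$ are independent $N(0,\nu_j\Omega_j)$ vectors. Gaussian integration by parts therefore gives

$$\mathbb E[\delta X^\top\Pi_jW^\top]=\nu_jH\Omega_j,\qquad D_{\Omega_j}L[E]=\tfrac{\nu_j}2\operatorname{tr}(HE). \tag{7}$$

Also $\mathbb E[\delta X^\top U^\top]=\nabla_ML$.

The second identity in (7) applies to any smooth integrand with polynomially bounded derivatives. Hence all derivatives of $L$, $C$ and $H$ are continuous up to the boundary of the convex set $\{\Omega_j\succeq0\}$. By Whitney's theorem these functions extend smoothly past the boundary, and we regard (4) as a smooth system on the open set $\{C\succ0\}$. Variation of constants shows that (4) preserves $\Omega_j\succeq0$, so the choice of extension does not matter.

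### A.2 Proof of Lemmas

**Lemma A.1 (One minibatch).** Let $x$ range over a compact set, and let $V$ be a fixed matrix with $\|V\|_F^2=O(n/B)$. Let $G$ and $G^\theta$ be the minibatch gradients in $W$ and $\theta$. For large $n$, with probability at least $1-n^{-2}$, each of the following has norm at most $\varepsilon=n^{-c/4}$:

$$GU^\top-\nabla_ML,\qquad G^\theta-\nabla_\theta L,\qquad G\Pi_jW^\top-\nu_jH\Omega_j,$$

$$\tfrac BnG\Pi_jV^\top,\qquad \tfrac BnG\Pi_jG^\top-\pi_j\nu_jC .$$

*Proof.* We show that each quantity is $O(n^{-c/2})$ in every $L^q$. Markov's inequality with large $q$ then gives the claim. Write $G=B^{-1}\sum_{l\le B}\delta^{(l)}X^{(l)\top}$.

The first three quantities are averages of $B$ independent terms with bounded moments. They are centered by (7) and the identities for the gradients, so they are $O(B^{-1/2})$.

For the fourth, Cauchy–Schwarz shows that each $\delta^{(l)}(V\Pi_jX^{(l)})^\top$ is $O(\|V\|_F)$ in $L^q$. This gives the bound $O(\sqrt{B/n})$.

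For the last, let $\Pi'$ project onto $\operatorname{range}(\Pi_j)\cap\ker W$, and let $n'=\pi_jn+O(1)$ be its rank. The projection $\Pi_j-\Pi'$ has rank at most $m$, so $\frac BnG(\Pi_j-\Pi')G^\top=O(B/n)$. The Gaussian matrices $\Pi'X^{(l)}$ are independent of all the $\delta^{(l)}$. Hence $\frac BnG\Pi'G^\top$ has the law of

$$\nu_j\,\hat C^{1/2}\,\frac{N'N'^\top}{n}\,\hat C^{1/2},\qquad \hat C=\frac1B\sum_l\delta^{(l)}\delta^{(l)\top},$$

where $N'$ is an independent $m\times n'$ standard Gaussian matrix. Finally, $\hat C=C+O(B^{-1/2})$ and $N'N'^\top/n=\pi_jI+O(n^{-1/2})$ in every $L^q$. ∎

**Lemma A.2 (High-dimensional limit).** Fix $\gamma>0$. Suppose that the solution $x^\gamma$ of (4) from $x_0$ exists on $[0,\sigma]$, where $\sigma>0$, and keeps $C\succ0$. Put $J_t=\frac B{\kappa n}V_tV_t^\top$. At $t=\lfloor\sigma/h\rfloor$, we have $x_t\to x^\gamma(\sigma)$ and $J_t\to C(x^\gamma(\sigma))$ in probability as $n\to\infty$.

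*Proof.* Define

$$R_t=V_tU^\top,\qquad J^j_t=\tfrac B{\kappa n}V_t\Pi_jV_t^\top,\qquad Y^j_t=V_t\Pi_jW_t^\top,\qquad \hat S_t=\mathcal P(J_t)^{-1/2}.$$

Then $J_t=\sum_jJ^j_t+\frac B{\kappa n}R_tR_t^\top$. Our choice of $\eta$ gives $W_{t+1}=W_t-h\hat S_tV_t$. Since $hV_t\Pi_jV_t^\top=\gamma\kappa J_t^j$, we have the exact identities

$$M_{t+1}=M_t-h\hat S_tR_t,\qquad \Omega_{j,t+1}=\Omega_{j,t}+h\big(-\hat S_tY^j_t-Y_t^{j\top}\hat S_t+\gamma\kappa\,\hat S_tJ^j_t\hat S_t\big). \tag{8}$$

Choose a compact neighborhood $\mathcal K$ of the solution on which $C\succ0$. Stop the process when $x_t$ leaves $\mathcal K$, or when one of the bounds in Lemma A.1 fails with $V=V_{t-1}$. Before that time, with all functions evaluated at $x_t$,

$$\begin{aligned}
R_t&=\beta R_{t-1}+(1-\beta)\nabla_ML+O(\varepsilon),\\
J^j_t&=\beta^2J^j_{t-1}+(1-\beta^2)\pi_j\nu_jC+O(\varepsilon),\\
Y^j_t&=\beta Y^j_{t-1}-\beta\gamma\kappa J^j_{t-1}\hat S_{t-1}+(1-\beta)\nu_jH\Omega_j+O(\varepsilon).
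\end{aligned}$$

Terms with index $-1$ are zero. The second line uses $(1-\beta)^2/\kappa=1-\beta^2$. The third uses $W_t=W_{t-1}-h\hat S_{t-1}V_{t-1}$.

The first two recursions bound $R_t$ and $J_t$ independently of $n$ and $t$. In particular $\|V_t\|_F^2=O(n/B)$, so Lemma A.1 applies at each step conditionally on the past. There are $O(n)$ steps, so the probability of stopping because a bound fails is $O(1/n)$.

The second recursion also gives $J_t\succeq(1-\beta^2)C-O(\varepsilon)I$. Hence $\hat S_t$ is bounded, and then so is $Y^j_t$. By (8) and the update of $\theta$, we get $x_{t+1}-x_t=O(h)$.

Each recursion is therefore a contraction with a slowly varying input. Summing the geometric series in the order listed gives

$$R_t=\nabla_ML+O(e_t),\qquad J^j_t=\pi_j\nu_jC+O(e_t),\qquad \hat S_t=S+O(e_t),$$

$$Y^j_t=\nu_jH\Omega_j-\frac{\beta\gamma\kappa}{1-\beta}\,\pi_j\nu_j\,CS+O(e_t),$$

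where $e_t=\varepsilon+h+(t+1)\beta^t$.

Substitute these into (8). The coefficient of $\gamma\pi_j\nu_jSCS$ is $\kappa\big(1+\frac{2\beta}{1-\beta}\big)=1$. Thus $x_t$ is the Euler scheme for (4), with an error $O(he_t)$ at step $t$.

Since $\sum_{t\le\sigma/h}he_t\to0$, Grönwall's inequality gives $x_t-x^\gamma(ht)=o(1)$ uniformly, up to and including the stopping time. For large $n$ the process therefore cannot leave $\mathcal K$, and both claims follow. ∎

**Lemma A.3 (Reduced flow).** Write (4) as $\dot x=F_0+\gamma F_1$. Then $\mathcal N=\mathcal M\times\{0\}$ satisfies the eigenvalue condition of Fact 1, and the reduced equation is (6).

*Proof.* Fix $u\in\mathcal M$. Let $\mathbf S$ act as $S$ on the $M$ component and as the identity on the $\theta$ component. At $(u,0)$, both $\nabla_uL$ and the $\Omega_j$ vanish. So (7) gives

$$DF_0\big[v,(E_j)\big]=\Big(-\mathbf S\big[\nabla_u^2L\,v+\tfrac12\textstyle\sum_j\nu_j\nabla_u\operatorname{tr}(HE_j)\big],\ \big(-\nu_j(SHE_j+E_jHS)\big)_j\Big).$$

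This map is block triangular. Its first diagonal block, $-\mathbf S\nabla_u^2L$, is similar to a negative semidefinite matrix and has kernel $T_u\mathcal M$. The substitution $E_j=S^{1/2}\Theta S^{1/2}$ turns each remaining block into

$$\Theta\mapsto-\nu_j(\tilde H\Theta+\Theta\tilde H),\qquad \tilde H=S^{1/2}HS^{1/2}\succ0, \tag{9}$$

which is negative definite. This proves the eigenvalue condition.

The reduced field $(\bar v,0)$ is determined by

$$F_1=\big(0,(\nu_j\pi_jSCS)_j\big)=(\bar v,0)-DF_0[v,(E_j)],\qquad \bar v\in T_u\mathcal M .$$

Because $C=H$, the second component gives $E_j=\pi_jS/2$. Apply $\mathbf S^{-1}$ to the first component and pair it with $w\in T_u\mathcal M$. The Hessian term vanishes, and $\sum_j\nu_j\pi_j=1$ leaves

$$\langle\bar v,w\rangle_u=-\tfrac14\operatorname{tr}\big(S\,DH[w]\big).$$

On the other hand, $\mathcal P$ is self-adjoint and $\mathcal P(S)=S$, so

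$$D\Phi[w]=\tfrac12\operatorname{tr}\big(S\,\mathcal P(DH[w])\big)=\tfrac12\operatorname{tr}\big(S\,DH[w]\big). \tag{10}$$

Hence $\bar v=-\frac12\operatorname{grad}\Phi$. ∎

**Lemma A.4 (Critical points).** Under Assumption 4.4, let $u$ be a critical point of $\Phi$ on $\mathcal M$.

1. For each of the three optimizers, every query–key pair satisfies $H_Q=H_K$.
2. For RMNP, either every $H_b$ is diagonal, or the Hessian of $\Phi$ at $u$ has a negative eigenvalue.

*Proof.* By (5), the element $A=e^{tE}$ sends $(H_Q,H_K)$ to $(AH_QA^\top,A^{-\top}H_KA^{-1})$ and fixes the other diagonal blocks. By (10), the derivative of $\Phi$ at $t=0$ is $\operatorname{tr}\big(E(H_QS_Q-S_KH_K)\big)$. It vanishes for all $E$, so

$$H_QS_Q=S_KH_K. \tag{11}$$

For Muon, (11) reads $H_Q^{1/2}=H_K^{1/2}$. For normalized momentum, taking traces gives $S_Q=S_K$, and hence $H_Q=H_K$.

For RMNP, the diagonal of (11) gives $S_Q=S_K$. Then (11) and its transpose give

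$$H_QS_Q^2=S_QH_KS_Q=S_Q^2H_Q .$$

So $H_Q$ commutes with $S_Q$, and (11) yields $H_Q=H_K$. This proves part 1.

For a rotation block, the same calculation gives $\operatorname{tr}(EH_bS_b)=0$ for all antisymmetric $E$. Thus $H_b$ commutes with $S_b$ in this case too. Under RMNP it follows that, within any block, $H_{ij}\ne0$ forces $H_{ii}=H_{jj}$.

Suppose that $H_{ij}\ne0$ for some $i\ne j$ in one block. Rotate the $(i,j)$ plane by an angle $\varphi$, in both blocks if they form a pair. This curve stays in $\mathcal M$. In each rotated block only two diagonal entries change, and they contribute

$$\sqrt{H_{ii}+H_{ij}\sin2\varphi}+\sqrt{H_{ii}-H_{ij}\sin2\varphi}=2\sqrt{H_{ii}}-\frac{H_{ij}^2}{H_{ii}^{3/2}}\,\varphi^2+O(\varphi^4)$$

to $\Phi$. The second derivative along the curve is negative, which proves part 2. ∎

**Lemma A.5 (Convergence).** In an identifiable model, each of the three slow flows exists for all time and converges to a critical point.

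*Proof.* The orbit map identifies $\mathcal M$ with $\mathcal G$. Continuous finite-dimensional representations of Lie groups are analytic. Together with (5), this shows that $\Phi$ and the metric are analytic on $\mathcal G$.

By (3) and Cauchy–Schwarz, each potential is at least $\sum_b\operatorname{tr}H_b^{1/2}$. A pair contributes at least a positive constant times $\|A\|+\|A^{-1}\|$ to this sum, and the other factors of $\mathcal G$ are compact. So the sublevel sets of $\Phi$ are compact, and Fact 2 applies. ∎

### A.3 Proof of Theorems

**Proof of Theorem 4.5.** By Fact 1 and Lemma A.3, the solution $x^\gamma$ exists up to time $\tau/\gamma$ for small $\gamma$, and $x^\gamma(\tau/\gamma)\to(u(\tau),0)$. Since $\kappa\tau/\eta^2=\tau/(\gamma h)$, Lemma A.2 with $\sigma=\tau/\gamma$ gives the first two limits. For the third, it remains to show that

$$L(x^\gamma(\tau/\gamma))=L^*+\tfrac\gamma4\Phi(u(\tau))+o(\gamma). \tag{12}$$

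Let $S_*$, $H_*$ and $\tilde H_*$ denote values at $u(\tau)$, and fix a small $\epsilon>0$. By the uniform convergence in Fact 1, there is $a>0$ such that, for small $\gamma$, the solution stays within $\epsilon$ of $(u(\tau),0)$ on the window $[(\tau-a)/\gamma,\tau/\gamma]$. On this window, put

$$\Theta_j=S_*^{-1/2}\big(\Omega_j/\gamma-\pi_jS_*/2\big)S_*^{-1/2}.$$

By (4),

$$\dot\Theta_j=-\nu_j(\tilde H_*\Theta_j+\Theta_j\tilde H_*)+O(\epsilon)(1+\|\Theta_j\|).$$

The linear part is the negative definite map (9), and $\Theta_j=O(1/\gamma)$ at the start of the window. Hence $\Theta_j=O(\epsilon)+o(1)$ on its second half. In particular, $\Omega_j=O(\gamma)$ there.

Next put $e=L(u,0)-L^*$. Near $u(\tau)$, Assumption 4.2 gives $0\le e\le O(\|\nabla_uL(u,0)\|^2)$. On the second half of the window there are thus constants $c_1,c_2>0$ with

$$\dot e\le-c_1\|\nabla_uL(u,0)\|^2+O(\gamma)\|\nabla_uL(u,0)\|\le-c_2e+O(\gamma^2).$$

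So $e=O(\gamma^2)$ at time $\tau/\gamma$. Expanding in the $\Omega_j$ by (7), we obtain

$$L-L^*=\tfrac12\sum_j\nu_j\operatorname{tr}(H\Omega_j)+O(\gamma^2)=\tfrac\gamma4\big(\operatorname{tr}(H_*S_*)+O(\epsilon)+o(1)\big).$$

Finally, $\operatorname{tr}(H_*S_*)=\operatorname{tr}(\mathcal P(H_*)S_*)=\Phi(u(\tau))$. Letting $\epsilon\to0$ proves (12). ∎

**Proof of Theorem 4.6.** Let $\mathcal Z$ be the null set of Fact 3 for the RMNP flow. A limit of the flow is a critical point. If $u_0\notin\mathcal Z$, the Hessian there has no negative eigenvalue, so Lemma A.4 makes every $H_b(u_\infty)$ diagonal. Theorem 4.5, identity (2) and continuity of the gap give (a).

The convergence in (b) is Lemma A.5. For the rate, we show that $u_\infty$ is a nondegenerate minimum.

The Muon potential has compact sublevel sets, and by Lemma A.4 it equals $\Phi^*=\sum_i\sqrt{\lambda_i}$ at each of its critical points. So its minimum is $\Phi^*$. At $u_\infty$ the blocks are diagonal and $H_Q=H_K$, so their diagonal entries are the $\lambda_i$ and $\Phi_{\rm RMNP}(u_\infty)=\Phi^*$. By (3), near $u_\infty$,

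$$\Phi_{\rm RMNP}-\Phi^*\ \ge\ \Phi_{\rm RMNP}-\Phi_{\rm Muon}\ \ge\ c_3\sum_b\|H_b-\operatorname{diag}H_b\|_F^2$$

for some $c_3>0$. A direction in the kernel of the Hessian must therefore keep every block diagonal to first order.

The potential is a sum over the factors of $\mathcal G$, so we treat one factor at a time. For a pair, such a direction $E$ satisfies

$$\lambda_jE_{ij}+\lambda_iE_{ji}=0,\qquad \lambda_iE_{ij}+\lambda_jE_{ji}=0\qquad(i\ne j).$$

The $\lambda_i$ are positive and distinct, so $E$ is diagonal. Along $e^{tE}$ the pair then contributes $2\sum_i\sqrt{\lambda_i}\cosh(tE_{ii})$, which forces $E=0$. For a rotation block, $E$ is antisymmetric and the first equation alone gives $E=0$.

The Hessian at $u_\infty$ is thus positive definite, and the convergence is exponential. ∎

**Proof of Theorem 4.7.** By Lemmas A.5 and A.4, each flow converges to a point where $H_Q=H_K$ for every pair. At such a point, $H_b$ has eigenvalues $(\lambda_i)_{i\in b}$. Together with Theorem 4.6, this gives the three limiting potentials. Minimality of $\Phi^*$ was shown in the previous proof, and the strict inequality in (b) is Cauchy–Schwarz.

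The limits of RMNP and Muon differ by some $g\in\mathcal G$. Let $A$ be its component on a pair, and let $\Lambda=H_Q=H_K$ at the first limit. The two blocks also agree at the second limit, so

$$A\Lambda A^\top=A^{-\top}\Lambda A^{-1}.$$

With $R=A^\top A$, this reads $R\Lambda R=\Lambda$, or $(\Lambda^{1/2}R\Lambda^{1/2})^2=\Lambda^2$. Positive square roots are unique, so $R=I$. Hence $g\in\mathcal G_0$, which completes (a).

For (c), the Muon potential and metric are invariant under $\mathcal G_0$. Replacing $u_0$ by $gu_0$ with $g\in\mathcal G_0$ therefore replaces the limiting block $H_b$ by $OH_bO^\top$, where $O$ is the corresponding component of $g$.

If $H_b$ is not scalar, the matrices $O$ that diagonalize it form finitely many cosets of a lower-dimensional subgroup. They have Haar measure zero. Since $\mathcal G_0$ preserves Riemannian volume, Fubini's theorem shows that the starting points with a diagonal limiting $H_b$ form a null set. For all other starting points, the limiting gap is positive by (3). ∎

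**Proof of Theorem 4.8.** Assumption 4.1 is immediate, and the symmetry holds with $\rho$ trivial. The teacher blocks have full row rank, so $\mathcal G$ acts freely on the orbit and the orbit is embedded.

On the orbit, the residual $f-y$ is independent standard Gaussian noise. It follows that $\nabla_uL=0$ and

$$\nabla_u^2L[v,v]=\mathbb E\|D_uf[v]\|^2,\qquad C=H=\sum_a\mathbb E\big[(\partial_{z_a}f)^\top\partial_{z_a}f\big].$$

*The kernel of the Hessian.* The kernel contains the tangent space by symmetry. Conversely, let $v$ lie in the kernel. By continuity and full support, $D_uf[v]=0$ for every $\Xi$.

Let $v$ change $T_\alpha$ by $\Delta_\alpha$ and $\theta_\alpha$ by $\mu_\alpha$, to first order. Take $\Xi$ with columns $t\xi,\xi',0,\dots,0$. Put $\psi(z)=e^z/(e^z+s-2)$, $a_\alpha=\xi^\top T_\alpha\xi'$ and $a'_\alpha=\xi^\top\Delta_\alpha\xi'$. The first coordinate of $D_uf[v]=0$ reads

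$$\sum_\alpha\big[\mu_\alpha\psi(ta_\alpha)+\theta^*_\alpha a'_\alpha\,t\,\psi'(ta_\alpha)\big]=0\qquad\text{for all }t .$$

For generic $(\xi,\xi')$, the numbers $|a_\alpha|$ are nonzero and distinct. Subtract from each summand its limit as $t\to\infty$; the sum is still zero. Summand $\alpha$ then has exact order $te^{-t|a_\alpha|}$ if $a'_\alpha\ne0$, and exact order $e^{-t|a_\alpha|}$ if $a'_\alpha=0\ne\mu_\alpha$. These orders are distinct and cannot cancel. Hence all $\mu_\alpha$ and all $\Delta_\alpha$ vanish.

For one head, with blocks $Q,K$ of $M$, the equation $\Delta=0$ reads $\dot Q^\top K+Q^\top\dot K=0$. Setting $E=-(QQ^\top)^{-1}Q\dot Q^\top$ gives $\dot K=EK$ and $\dot Q=-E^\top Q$. So $v$ is tangent to the orbit.

*Positivity of $H$.* Suppose that $H\zeta=0$. Then $(\partial_{z_a}f)\zeta=0$ almost surely for every $a$. Hence $(\zeta w^\top,0)$ lies in the kernel of the Hessian for every $w\in\mathbb R^k$, and so is tangent to the orbit.

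The rows of a tangent vector lie in the row space of the corresponding block of $M$. These are finitely many proper subspaces of $\mathbb R^k$. Choosing $w$ outside their union gives $\zeta=0$.

*Off-diagonal blocks.* The query rows of $\delta$ are supported on the first column, and the key rows on the other columns. So all query–key blocks of $H=\mathbb E\,\delta\delta^\top$ vanish.

Under the additional hypothesis, negate the component of every feature vector in the span of the rows of teacher head $\alpha$. This preserves all attention scores and the law of $(\Xi,y)$. It negates the rows of $\delta$ belonging to head $\alpha$ and fixes the others. Hence the blocks of $H$ between different heads vanish as well.

At the RMNP limit, the whole matrix $H$ is therefore diagonal. Theorem 4.5 and identity (2) then apply to any union of blocks. ∎
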